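# A SHORT PROOF OF EXACT RELAXATION FOR SEMIDEFINITE RANK MINIMIZATION UNDER THE EXTENDED LYAPUNOV EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the extended Lyapunov equation $AX+XA^\top+WXW^\top+BB^\top=0$ has a positive semidefinite solution. Luo and Xiu proved that exactly one such solution has minimal rank, that its rank is at least that of $B$, and that it is also the unique minimizer of the Schatten $p$-norm for every $p\in(0,1]$. In this paper, their theorem is proved in full by a short argument from linear algebra. A dimension count shows that any semidefinite solution of minimal rank lies below all the others in the semidefinite order, and the theorem follows at once. No Cayley transform, complementarity problem, Schur complement, or infinite series is used.

**Key words.** Rank minimization, Exact relaxation, Schatten $p$-norm, Extended Lyapunov equation, Invariant subspace.

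**AMS subject classifications.** 15A24, 15B48, 90C22.

## 1. Introduction

Semidefinite rank minimization asks for a matrix of smallest rank in an affine section of the cone $\mathcal S^n_+$. Throughout, $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, $\mathcal S^n_+$ consists of its positive semidefinite members, and $Y\succeq X$ means $Y-X\in\mathcal S^n_+$. Because the problem is NP-hard in general, the rank is commonly replaced by
$$\|X\|_p^p=\sum_{i=1}^n\lambda_i(X)^p,\qquad p\in(0,1],$$
where $\lambda_1(X)\le\dots\le\lambda_n(X)$ are the eigenvalues of $X$. For $p=1$ this is the trace.

One then wants to know for which constraints the replacement leaves the solution unchanged. Mesbahi and Papavassilopoulos [7] showed that trace minimization yields a solution of minimal rank for a class of linear matrix inequalities whose feasible sets have a least element. Luo, Tao and Xiu [5] proved uniqueness and exactness of the convex relaxation for the continuous and discrete Lyapunov equations over symmetric cones.

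This paper concerns the extended Lyapunov equation. Given $A,W\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, put
$$\mathcal L(X):=AX+XA^\top+WXW^\top,\qquad \mathcal F:=\{X\in\mathcal S^n_+:\mathcal L(X)=-BB^\top\}.$$
The rank minimization problem and its relaxation are
$$(P_0)\quad \min\{\operatorname{rank}(X):X\in\mathcal F\},\qquad\qquad (P_p)\quad\min\{\|X\|_p^p:X\in\mathcal F\}.$$
Luo and Xiu [6, Theorem 3.2] proved that, if $\mathcal F\ne\emptyset$, these problems have the same unique solution, whose rank is at least $\operatorname{rank}(B)$.

Theirs is the only proof of this statement that we know in the literature. It converts the equation to discrete time by a Cayley transform, relaxes it to an inequality, and takes a least element from [7]. A complementarity reformulation and a perturbation argument show that this element solves the equation. Uniqueness for $(P_0)$ then takes a separate Schur complement argument. The appeal to [7] could be avoided by building the least element as a Gramian, that is, as an infinite series or integral (compare [1, Section 6] and [11, Theorem 4.4]). That route needs a discrete-time reformulation or a positive semigroup, then a convergence argument, and again a separate proof of uniqueness for $(P_0)$.

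Our aim is to dispense with these constructions by reversing the order of the argument. We start from an arbitrary solution of $(P_0)$, which exists because ranks are nonnegative integers, and show that it is a least element of $\mathcal F$. Uniqueness then needs no further work, since an ordered set has at most one least element. The key step uses only the fact that an injective linear map of a finite-dimensional space into itself is onto.

The ingredients are known. Lemma 2.2 is the usual rank reduction step of semidefinite programming [2, 8], and Pates [9] uses a similar move to the boundary of the cone to prove uniqueness for a Lyapunov equation. The kernel computation in Lemma 2.3 is standard in the theory of bilinear and stochastic systems; see [3] and the proof of [11, Theorem 4.4]. The use of a least element to compare the two objectives comes from [6, 7]. Our contribution is the way these are combined in Proposition 3.1.

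Section 2 contains three elementary lemmas. Section 3 proves the theorem and identifies the optimal rank. Section 4 concludes.

## 2. Preliminaries

This section collects what the proof needs. The only quoted result is Weyl's monotonicity of eigenvalues.

**Lemma 2.1** ([4, Corollary 7.7.4]). *If $X,Y\in\mathcal S^n$ and $Y\succeq X$, then $\lambda_i(Y)\ge\lambda_i(X)$ for $i=1,\dots,n$.*

To each $Y\in\mathcal S^n_+$ we attach the linear space
$$\mathcal V(Y):=\{D\in\mathcal S^n:\ker Y\subseteq\ker D\}.$$
Recall that, for such $Y$, the equality $v^\top Yv=0$ implies $Yv=0$.

**Lemma 2.2.** *Let $Y\in\mathcal S^n_+$ and $D\in\mathcal V(Y)$. Then*

(i) *$Y-tD\succeq0$ whenever $|t|$ is small enough;*

(ii) *if $D\neq0$, then for some real $t$ the matrix $Y-tD$ is positive semidefinite and has smaller rank than $Y$.*

*Proof.* We may assume $D\ne0$. Choose an invertible $T$ with $T^\top YT=\operatorname{Diag}(I_r,0)$. The last $n-r$ columns of $T$ lie in $\ker Y\subseteq\ker D$, so $T^\top DT=\operatorname{Diag}(D_1,0)$ with $0\ne D_1\in\mathcal S^r$. Let $\mu$ be an eigenvalue of $D_1$ of largest modulus. Then $I_r-tD_1$ is positive semidefinite for $|t|\le1/|\mu|$ and singular for $t=1/\mu$. $\square$

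**Lemma 2.3.** *Let $Y\in\mathcal F$ and $v\in\ker Y$. Then $B^\top v=0$ and $A^\top v,\,W^\top v\in\ker Y$. Consequently, $\mathcal V(Y)$ contains $BB^\top$ and is mapped into itself by $\mathcal L$.*

*Proof.* Applying $\mathcal L(Y)+BB^\top=0$ to $v$ gives
$$YA^\top v+WYW^\top v+BB^\top v=0.\tag{2.1}$$
Multiplying by $v^\top$, we get $(W^\top v)^\top Y(W^\top v)+\|B^\top v\|^2=0$. Hence $YW^\top v=0$ and $B^\top v=0$, and (2.1) leaves $YA^\top v=0$. Thus $BB^\top v=0$, and every $D\in\mathcal V(Y)$ satisfies $\mathcal L(D)v=ADv+DA^\top v+WDW^\top v=0$. $\square$

## 3. Main result

We first show that a feasible matrix of minimal rank is least in the semidefinite order. The exact relaxation theorem is a direct consequence.

**Proposition 3.1.** *Let $X$ be any matrix of minimal rank in $\mathcal F$. Then $Y\succeq X$ for every $Y\in\mathcal F$.*

*Proof.* *Step 1: $\mathcal L$ is injective on $\mathcal V(X)$.* If $0\neq D\in\mathcal V(X)$ and $\mathcal L(D)=0$, then Lemma 2.2 (ii) gives a matrix $X-tD\in\mathcal F$ of smaller rank than $X$, which is impossible.

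*Step 2: $X\in\mathcal V(Y)$ for every $Y\in\mathcal F$.* By Lemma 2.3, the space $\mathcal U:=\mathcal V(X)\cap\mathcal V(Y)$ contains $BB^\top$ and is mapped into itself by $\mathcal L$. This map is injective by Step 1, so it is onto. Hence some $D\in\mathcal U$ satisfies $\mathcal L(D)=-BB^\top=\mathcal L(X)$. Both $D$ and $X$ lie in $\mathcal V(X)$, so Step 1 gives $X=D\in\mathcal V(Y)$.

*Step 3: $Y\succeq X$ for every $Y\in\mathcal F$.* Let $t$ be the largest number in $[0,1]$ with $Y-tX\succeq0$. If $t<1$, then $Z:=(Y-tX)/(1-t)$ belongs to $\mathcal F$. Step 2 gives $X\in\mathcal V(Z)$, so $Z-\epsilon X\succeq0$ for some $\epsilon\in(0,1)$ by Lemma 2.2 (i). This says that $Y-\big(t+\epsilon(1-t)\big)X\succeq0$, contrary to the choice of $t$. Hence $t=1$. $\square$

**Theorem 3.2** (Luo and Xiu [6]). *Let $A,W\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and assume that $\mathcal F\neq\emptyset$. Then there is a matrix $X^*$ that is the unique solution of $(P_0)$ and the unique solution of $(P_p)$ for every $p\in(0,1]$. Moreover, $\operatorname{rank}(X^*)\ge\operatorname{rank}(B)$.*

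*Proof.* Choose $X^*\in\mathcal F$ of minimal rank. If $Y\in\mathcal F$ also has minimal rank, then Proposition 3.1 gives both $Y\succeq X^*$ and $X^*\succeq Y$. So $X^*$ is the only solution of $(P_0)$.

Now let $Y\in\mathcal F$ with $Y\ne X^*$. Proposition 3.1 and Lemma 2.1 give $\lambda_i(Y)\ge\lambda_i(X^*)\ge0$ for all $i$. Since $Y-X^*$ is nonzero and positive semidefinite, its trace is positive, so $\lambda_i(Y)>\lambda_i(X^*)$ for some $i$. Therefore $\|Y\|_p^p>\|X^*\|_p^p$, and $X^*$ is the only solution of $(P_p)$.

Finally, $\ker X^*\subseteq\ker B^\top$ by Lemma 2.3, so $\operatorname{rank}(X^*)\ge\operatorname{rank}(B)$. $\square$

This completes the proof of the theorem. The same dimension count also gives the exact value of the optimal rank. Let $\mathcal R$ be the smallest subspace of $\mathbb R^n$ that contains $\operatorname{range}(B)$ and is invariant under $A$ and $W$. For Gramians, under stability assumptions, the range formula below is known; see [10, Theorem 3].

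**Corollary 3.3.** *If $\mathcal F\ne\emptyset$, then $\operatorname{range}(X^*)=\mathcal R$. In particular, the optimal value of $(P_0)$ is $\dim\mathcal R$.*

*Proof.* Taking orthogonal complements in Lemma 2.3 shows that $\operatorname{range}(X^*)$ contains $\operatorname{range}(B)$ and is invariant under $A$ and $W$. So it contains $\mathcal R$. Thus $\mathcal U:=\{D\in\mathcal S^n:\operatorname{range}(D)\subseteq\mathcal R\}$ is a subspace of $\mathcal V(X^*)$. It contains $BB^\top$ and is mapped into itself by $\mathcal L$, so the argument of Step 2 gives $X^*\in\mathcal U$. $\square$

The form of $\mathcal L$ enters the proof of Theorem 3.2 only through Lemma 2.3. That lemma holds with the same proof when $WXW^\top$ is replaced by a finite sum $\sum_jW_jXW_j^\top$, and hence so does the theorem.

## 4. Conclusions

We have given a short proof of the exact relaxation theorem of Luo and Xiu, under its original hypothesis that the extended Lyapunov equation has a positive semidefinite solution. Each such solution determines an invariant subspace of the Lyapunov operator, and minimal rank makes the operator invertible on that subspace. This forces a solution of minimal rank to be the least semidefinite solution. Its uniqueness and the exactness of the trace and Schatten $p$-norm relaxations both follow from that fact.
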